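# Sharp Bounds on the Upward Bias of Sample Average Approximation in Robust Spectral Risk Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

For a single spectral risk measure, sample average approximation never overestimates the optimal value in expectation. This fails when the risk spectrum is ambiguous. We determine the worst case over all ambiguity sets and sample sizes, for integrable losses and pairwise independent observations. For non-negative losses, the expected sample optimal value is at most twice the true one. For losses of either sign, the expected sample risk premium (risk minus mean) is at most three times the true one. Both constants are best possible, already for independent samples and for the balls of step-like spectra introduced by Wang and Xu. For a fixed problem, the asymptotic bias is at most the risk premium. This bound is attained along a subsequence of sample sizes by a non-compact ball and an unbounded loss with arbitrarily light tails. Our main inequality also shows that 2 is the optimal constant in the comparison of the expected symmetric norm of independent non-negative variables with the norm of their expected order statistics.

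**Keywords:** robust spectral risk measure, sample average approximation, bias, symmetric norm, sharp constant

## 1 Introduction

A spectral risk measure (SRM), in the sense of Acerbi [1], integrates the quantiles of a loss against a non-decreasing weight function, the risk spectrum. Wang and Xu [2] study a decision maker whose spectrum is only known to lie in an ambiguity set $\mathfrak A$, typically a ball around a nominal spectrum, and who minimizes the worst SRM over that set. In computations the true distribution $P$ is replaced by an empirical distribution $P_N$, so the optimal value $\vartheta(P)$ is estimated by $\vartheta(P_N)$. This is sample average approximation (SAA). They justify it when $\mathfrak A$ is compact in $\mathcal L^q[0,1]$ and the loss satisfies a conjugate moment condition [2, Theorem 5.1 and Remark 5.1]. They also bound the effect of contaminated data through a modulus $L_N$ [2, Theorem 5.2].

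We ask how much can be guaranteed without these conditions. For a single spectrum, $\mathbb E[\vartheta(P_N)]\le\vartheta(P)$ for every $N$. Inequalities of this kind underlie the statistical lower bounds of Mak, Morton and Wood [3]. Under ambiguity, the worst spectrum is selected after the data have been seen, and the inequality can fail. The literature on plug-in estimation of risk, such as Shapiro [4], Krätschmer et al. [5], Bartl and Tangpi [6] and Li [7], gives consistency or rates under regularity conditions on the risk measure. As far as we know, the largest possible upward bias has not been determined.

The closest earlier results concern symmetric norms. Following Johnson and Schechtman [8], Montgomery-Smith [9] and Junge [10] describe the expected norm of a vector with independent coordinates up to absolute constants. Ibrahimpur and Swamy [11] prove that

$$\mathbb E\|X\|\le c\,\big\|(\mathbb EX_{[1]},\dots,\mathbb EX_{[N]})\big\| \tag{1.1}$$

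for every monotone symmetric norm and all independent $X_i\ge0$, where $X_{[1]}\ge\dots\ge X_{[N]}$ are the ordered coordinates. Their constant is $c=28$, and the smallest value known to us is $7.634$ [12]. So for non-negative losses, the existence of some universal bound on the bias follows from known work. Our concern is the exact bound.

We make three contributions.

First, we prove (1.1) with $c=2$, assuming only pairwise independence (Theorem 3.1). It follows that $\mathbb E[\vartheta(P_N)]\le2\vartheta(P)$ for non-negative losses and every ambiguity set. A refinement bounds the bias in terms of the modulus $L_N$ of [2] (Corollary 3.1).

Second, we treat integrable losses of either sign, such as portfolio losses. SAA inflates the risk premium in expectation by a factor of at most 3, and asymptotically by at most 2 when the distribution and the ambiguity set are fixed (Theorem 4.1).

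Third, we show that none of these constants can be lowered. The finite-sample examples use step-like balls from [2] with at most three breakpoints (Theorem 5.1). The asymptotic example shows that SAA can be inconsistent for the full balls of [2], whatever moment condition is imposed on an unbounded loss (Theorem 5.2).

Three ingredients are borrowed. Writing sums of order statistics through exceedance counts is also the starting point of [11]. Inequality (3.4) is Scarf's bound [13]. Pairing a nearly certain outcome with a rare large one is the classical extremal device for the prophet inequality [14]. The new step is to bound the relative overshoot by an integral whose expectation can be estimated one threshold at a time. This avoids maximal inequalities and needs only variances.

Section 2 fixes notation. Sections 3 and 4 prove the upper bounds, and Section 5 gives the examples.

## 2 Problem setup

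### 2.1 Robust spectral risk measure and risk premium

Let $\mathfrak S$ be the set of non-negative, non-decreasing functions on $[0,1)$ with integral one, and let $\emptyset\ne\mathfrak A\subset\mathfrak S$. For a distribution $\nu$ on $\mathbb R$ with finite mean $\mathsf m(\nu)$ and quantile function $F_\nu^\leftarrow$, put

$$M_\sigma(\nu):=\int_0^1F_\nu^\leftarrow(s)\sigma(s)\,ds,\qquad \rho_{\mathfrak A}(\nu):=\sup_{\sigma\in\mathfrak A}M_\sigma(\nu),\qquad \Pi_{\mathfrak A}(\nu):=\rho_{\mathfrak A}(\nu)-\mathsf m(\nu).$$

We call $\Pi_{\mathfrak A}(\nu)\ge0$ the *risk premium*. The distortion $g_\sigma(s):=\int_{1-s}^1\sigma$ is continuous, concave and non-decreasing, with $g_\sigma(0)=0$ and $g_\sigma(1)=1$. With $\bar F_\nu(t):=\nu((t,\infty))$, the standard distortion formulas are

$$M_\sigma(\nu)=\int_0^\infty g_\sigma(\bar F_\nu(t))\,dt\quad\text{if }\nu([0,\infty))=1, \tag{2.1}$$

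$$M_\sigma(\nu)-\mathsf m(\nu)=\int_{\mathbb R}\big[g_\sigma(\bar F_\nu(t))-\bar F_\nu(t)\big]dt. \tag{2.2}$$

The modulus of [2, Theorem 5.2] is $L_N:=N\sup_{\sigma\in\mathfrak A}g_\sigma(1/N)$.

For a positive integrable function $\psi$, define

$$\mathbb B(\sigma^0,r):=\Big\{\sigma\in\mathfrak S:\int_0^1\psi\,|\sigma-\sigma^0|\le r\Big\}.$$

This is the $\psi$-ball of [2] whose test functions are all measurable functions dominated by $\psi$. Its members that are step-like with $M$ prescribed breakpoints form the ball $\mathbb B_M(\sigma^0,r)$.

### 2.2 Sample average approximation

**Assumption 2.1** *The random variables $X_1,\dots,X_N$ are integrable, and for all $i\ne j$ and $t\in\mathbb R$,*
$$\mathbb P(X_i>t,\,X_j>t)\le\mathbb P(X_i>t)\,\mathbb P(X_j>t).$$

This covers pairwise independent observations and sampling without replacement. The $X_i$ need not be identically distributed. Let $\mu$ be the average of their laws and $\mu_N$ their empirical distribution. Put

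$$C(t):=\#\{i:X_i>t\}=N\bar F_{\mu_N}(t),\qquad n(t):=\mathbb EC(t)=N\bar F_\mu(t).$$

With $p_i=\mathbb P(X_i>t)$, Assumption 2.1 gives

$$\operatorname{Var}C(t)\le\sum_ip_i(1-p_i)\le n(t)\Big(1-\frac{n(t)}N\Big). \tag{2.3}$$

This is the only information about dependence that the upper bounds use. For non-negative $X_i$, (2.1) and Jensen's inequality give

$$\mathbb EM_\sigma(\mu_N)\le M_\sigma(\mu). \tag{2.4}$$

For the optimization model, let $Z$ be compact and let $f(z,\xi)$ be continuous, with $f(z,\cdot)$ integrable under $P$ for each $z$. Define

$$\vartheta(P):=\inf_{z\in Z}\rho_{\mathfrak A}\big(P\circ f(z,\cdot)^{-1}\big).$$

Throughout, $P_N$ is the empirical distribution of pairwise independent observations $\xi^1,\dots,\xi^N$ with law $P$.

## 3 Upper bound for non-negative losses

### 3.1 An inequality for exceedance counts

We begin with an estimate at a single threshold.

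**Lemma 3.1** *Let $C$ take values in the non-negative integers, with $\operatorname{Var}C\le\mathbb EC=:n<\infty$. Put $\phi_k:=\mathbb E\min(C,k)$, $\beta:=\phi_1=\mathbb P(C\ge1)$ and*

$$a(m):=\sup_{k\in\{1,2,\dots\},\ 0\le y\le1}\ y\big[\min(m,k)+\beta-(1+y)\phi_k\big]. \tag{3.1}$$

*Then $\mathbb Ea(C)\le\beta$.*

The term $+\beta$ in (3.1) is what produces the sharp constant. It records that a rare large loss contributes to the benchmark even in samples where it does not occur.

**Proof.** The hypothesis is equivalent to $\mathbb E[C(C-1)]\le n^2$. Also $a(0)=0$, because $\phi_k\ge\beta$. Let $\pi_j:=\mathbb P(C\ge j)$. The expression maximized in (3.1) equals

$$\big(y\mathbf 1_{m\ge1}-y^2\beta\big)+\sum_{j=2}^ky\big(\mathbf 1_{m\ge j}-(1+y)\pi_j\big).$$

Maximizing each term separately over $y\in[0,1]$ and taking expectations gives

$$\mathbb Ea(C)\le\max_y\ \beta y(1-\beta y)+\sum_{j\ge2}\max_y\ y\pi_j\big(1-(1+y)\pi_j\big). \tag{3.2}$$

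The first term is at most $1/4$, and it equals $\beta-\beta^2$ when $\beta\le1/2$. The $j$-th term is at most $\pi_j$, and also at most $\max_y\frac{y}{4(1+y)}=\frac18$. We distinguish four cases.

*Case 1: $n\le1/2$.* Here $\beta\le1/2$, so (3.2) gives $\mathbb Ea(C)\le\beta-\beta^2+(n-\beta)$. Now
$$n-\beta=\mathbb E(C-1)_+\le\tfrac12\mathbb E[C(C-1)]\le n^2/2.$$
Hence $\beta\ge3n/4$ and $\beta^2\ge n^2/2\ge n-\beta$, as required.

*Case 2: $1/2\le n\le1$.* By (3.2), $\mathbb Ea(C)\le\frac38+\mathbb E(C-2)_+$. Every integer $m\ge0$ satisfies $\mathbf 1_{m\ge1}-(m-2)_+\ge m(3-m)/2$. Therefore
$$\beta-\mathbb E(C-2)_+\ge n-n^2/2\ge3/8.$$

*Case 3: $1\le n\le2$.* By (3.2), $\mathbb Ea(C)\le\frac12+\mathbb E(C-3)_+$. Every integer $m\ge0$ satisfies $\mathbf 1_{m\ge1}-(m-3)_+\ge m(4-m)/4$. Therefore
$$\beta-\mathbb E(C-3)_+\ge n(3-n)/4\ge1/2.$$

*Case 4: $n\ge2$.* We claim that

$$a(m)\le q(m):=\frac23+\frac{(m-n)(m-n+1)}{3n}\qquad\text{for all integers }m\ge1. \tag{3.3}$$

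This suffices. Indeed $\mathbb Eq(C)\le1$ and $q(0)=(n+1)/3\ge1$, so
$$\mathbb Ea(C)\le\mathbb Eq(C)-(1-\beta)q(0)\le\beta.$$

To prove (3.3), note that $q(m)\ge\frac23-\frac1{12n}\ge\frac58$. The sequence $\phi_k$ is non-decreasing and concave. The bracket in (3.1) is thus convex in $k$ for $1\le k\le m$ and non-increasing for $k\ge m$. Only $k=1$ and $k=m$ need to be considered.

For $k=1$ the expression is $y-y^2\beta\le1/(4\beta)$. By Cauchy–Schwarz, $\beta\ge n^2/\mathbb EC^2\ge n/(n+1)\ge2/3$. So the expression is at most $3/8$.

For $k=m\ge2$, put $d:=\mathbb E(m-C)_+=m-\phi_m$ and $e:=\mathbb E(C-m)_+=n-\phi_m$. We have $d-e=m-n$ and $(d+e)^2\le\mathbb E(C-m)^2\le n+(m-n)^2$, whence

$$4de\le n. \tag{3.4}$$

The expression in (3.1) is at most $y(d+1)-y^2\phi_m\le(d+1)^2/(4\phi_m)$.

Suppose $m\le n$. Then (3.4) reads $4d^2+4d(n-m)\le m+(n-m)$, which forces $d\le\sqrt m/2$. Hence

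$$\frac{(d+1)^2}{4(m-d)}\le\frac{(1/2+m^{-1/2})^2}{4-2m^{-1/2}}\le\frac{(1/2+2^{-1/2})^2}{4-\sqrt2}<\frac58.$$

Suppose $s:=m-n>0$. Then $d=s+e$, and (3.4) reads $4e(s+e)\le n$. The required inequality $(d+1)^2\le4(n-e)q(m)$ is

$$3(s+e+1)^2\le4(1-e/n)(2n+s^2+s).$$

By (3.4), the left side is at most $3(s+1)^2+\frac32n+6e-3e^2$. Since $4es\le n$, the right side is at least $8n+4s^2+3s-8e-1$. Using $\frac{13}2n\ge4e(s+e)+11$, the difference is at least

$$\tfrac{13}2n+s^2-3s-4-14e+3e^2\ \ge\ 3(1-e)^2+\big(s-2(1-e)\big)^2+s\ \ge\ 0.$$

This proves (3.3). ■

### 3.2 Suprema of ordered weighted sums

Let $\mathcal W$ be a non-empty bounded set of vectors with $w_1\ge\dots\ge w_N\ge0$, and put

$$\Phi(x):=\sup_{w\in\mathcal W}\sum_{k=1}^Nw_kx_{[k]},\qquad x\in\mathbb R^N_+.$$

By duality, every norm invariant under permutations and sign changes has this form on $\mathbb R_+^N$. So does $\rho_{\mathfrak A}(\mu_N)$ as a function of the sample, with $w_k=g_\sigma(\frac kN)-g_\sigma(\frac{k-1}N)$.

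**Theorem 3.1** *Let $X=(X_1,\dots,X_N)$ be non-negative and satisfy Assumption 2.1. Put*
$$A:=\Phi(\mathbb EX_{[1]},\dots,\mathbb EX_{[N]}),\qquad B:=\Big(\sup_{w\in\mathcal W}w_1\Big)\,\mathbb EX_{[1]}.$$
*Then $B\le A$ and*

$$\mathbb E\Phi(X)\le A+2\sqrt{AB}-B=2A-\big(\sqrt A-\sqrt B\big)^2. \tag{3.5}$$

In particular, (1.1) holds with $c=2$. The quantity $A$ is the expected value that an adversary obtains by fixing the weights before the sample is drawn. The theorem says that seeing the sample first can at most double it.

**Proof.** The inequality $B\le A$ is immediate. If $B=0$, then $\Phi(X)=0$ almost surely. Otherwise rescale $\mathcal W$ so that $\sup w_1=1$. Put

$$S_k:=X_{[1]}+\dots+X_{[k]}=\int_0^\infty\min(C(t),k)\,dt.$$

Let $a_t$ be the function (3.1) associated with $C(t)$, and set $Y:=\int_0^\infty a_t(C(t))\,dt\ge0$. By (2.3), Lemma 3.1 and Tonelli's theorem,

$$\mathbb EY\le\int_0^\infty\mathbb P(C(t)\ge1)\,dt=B.$$

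Integrating (3.1) over $t$ shows that, simultaneously for all $k$ and all $y\in(0,1]$,

$$S_k-(1+y)\mathbb ES_k\le Y/y-B.$$

For $w\in\mathcal W$ we have $\sum_kw_kX_{[k]}=\sum_k(w_k-w_{k+1})S_k$, where $w_{N+1}:=0$. These coefficients are non-negative and sum to at most one. Consequently

$$\Phi(X)-A\le yA+(Y/y-B)_+\qquad\text{for all }y\in(0,1]. \tag{3.6}$$

Let $\theta:=\sqrt{B/A}\in(0,1]$. We claim that

$$\Phi(X)-A\le\theta A-B+Y/\theta. \tag{3.7}$$

If $Y\ge\theta B$, take $y=\theta$ in (3.6). If $Y<\theta B$, take $y=Y/B$, or let $y\downarrow0$ when $Y=0$. This gives

$$\Phi(X)-A\le\frac Y{\theta^2}=\frac Y\theta+\frac{(1-\theta)Y}{\theta^2}\le\frac Y\theta+\frac{(1-\theta)B}\theta,$$

which is (3.7) because $B/\theta=\theta A$. Taking expectations in (3.7) yields (3.5). ■

**Remark 3.1** Some restriction on dependence is necessary. Take $N=4^J$ and $\Phi(x)=\max_k k^{-1/2}\sum_{i\le k}x_{[i]}$. Draw $j$ uniformly from $\{1,\dots,J\}$, and let $X$ have $4^j$ coordinates equal to $2^{-j}$ and the others zero. Then $\Phi(X)=1$. However, $\mathbb ES_k=J^{-1}\sum_j2^{-j}\min(k,4^j)\le4\sqrt k/J$, so $A\le4/J$.

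### 3.3 Bound on the optimal value

**Corollary 3.1** *Let $f\ge0$ and $\vartheta(P)<\infty$. For every ambiguity set and every $N$,*

$$\mathbb E[\vartheta(P_N)]\le2\vartheta(P). \tag{3.8}$$

*If $z^*$ is optimal under $P$ and $B_N:=\frac{L_N}N\,\mathbb E\max_{i\le N}f(z^*,\xi^i)$, then*

$$\mathbb E[\vartheta(P_N)]-\vartheta(P)\le2\sqrt{\vartheta(P)B_N}-B_N. \tag{3.9}$$

Thus $\frac12\vartheta(P_N)$ is always a lower bound in expectation. By (3.9), the upward bias disappears in the limit whenever $B_N\to0$. Neither statement needs compactness of $\mathfrak A$ or convexity of $f$.

**Proof.** Fix $z\in Z$ and let $X_i=f(z,\xi^i)$. Then $\vartheta(P_N)\le\rho_{\mathfrak A}(\mu_N)=\Phi(X)$ and $\sup w_1=L_N/N$. By (2.4),
$$A=\sup_{\sigma\in\mathfrak A}\mathbb EM_\sigma(\mu_N)\le\rho_{\mathfrak A}(\mu).$$
The bound in (3.5) increases with $A$. Taking the infimum over $z$ gives (3.8), and taking $z=z^*$ gives (3.9). ■

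## 4 Upper bound for losses of either sign

Adding a constant to the loss changes its risk but leaves the bias unchanged. For general losses, the natural yardstick is therefore the risk premium. Let

$$W_N:=\int_{\mathbb R}|\bar F_{\mu_N}(t)-\bar F_\mu(t)|\,dt$$

be the Kantorovich distance between $\mu_N$ and $\mu$.

**Theorem 4.1** *Let Assumption 2.1 hold and let $\Pi:=\Pi_{\mathfrak A}(\mu)<\infty$. Then*

$$\mathbb E\rho_{\mathfrak A}(\mu_N)-\rho_{\mathfrak A}(\mu)\le\Pi+\min\{\Pi,\ \mathbb EW_N\}. \tag{4.1}$$

*In particular $\mathbb E\Pi_{\mathfrak A}(\mu_N)\le3\Pi$. If $\mu$ and $\mathfrak A$ do not depend on $N$, then*

$$\limsup_{N\to\infty}\mathbb E\rho_{\mathfrak A}(\mu_N)\le\rho_{\mathfrak A}(\mu)+\Pi. \tag{4.2}$$

Applied to the loss at an optimal decision, (4.1) also bounds $\mathbb E[\vartheta(P_N)]-\vartheta(P)$. Its two terms come from the upper and lower halves of the distribution. Each half can add one premium, but only the upper half can do so in the limit.

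We need one lemma. For $N\ge2$ and $1\le k\le N-1$, define the tent functions

$$H_k(v):=\min\Big\{v,\ \frac{k(N-v)}{N-k}\Big\},\qquad v\in[0,N].$$

They satisfy $H_1(v)\le H_k(v)\le v$. For a Borel set $I\subset\mathbb R$, let

$$R_I:=\max_{1\le k\le N-1}\frac{\int_IH_k(C(t))\,dt}{\int_IH_k(n(t))\,dt}.$$

The denominators are finite by integrability. If one vanishes, then $n(t)\in\{0,N\}$ almost everywhere on $I$, so all numerators vanish almost surely. In that case we set $R_I=0$.

**Lemma 4.1** *Under Assumption 2.1, if $n(t)\le N/2$ throughout $I$, or $n(t)\ge N/2$ throughout $I$, then $\mathbb E(R_I-1)_+\le1$.*

**Proof.** We have $H_k(v)=\frac k{N-k}H_{N-k}(N-v)$, and (2.3) is unchanged when $C$ is replaced by $N-C$. So it suffices to treat $n(t)\le N/2$. Put $\omega(t):=H_1(n(t))$ and

$$b(t):=\max_{k,\ 0\le y\le1}y\big[H_k(C(t))+\omega(t)-(1+y)H_k(n(t))\big].$$

We first show that $\mathbb Eb(t)\le\omega(t)$, dropping $t$ from the notation.

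If $n\le1$, then $H_k(n)=n=\omega$ for all $k$. Hence $b\le C$ and $\mathbb Eb\le\omega$.

If $1<n\le N/2$, then $\omega=\frac{N-n}{N-1}\ge1-\frac nN$. Put $U:=|C-n|/n$. Since $C\le(1+U)n$ and $N-C\le(1+U)(N-n)$, we have $H_k(C)\le(1+U)H_k(n)$. With $v:=H_k(n)\in[\omega,n]$, the expression defining $b$ is at most

$$y(vU+\omega)-y^2v\le\frac{(vU+\omega)^2}{4v}\le\frac{nU^2+\omega}2.$$

By (2.3), $\mathbb E[nU^2]\le1-n/N\le\omega$. Hence again $\mathbb Eb\le\omega$.

Now let $\Omega:=\int_I\omega$, which we may assume positive. Suppose $x:=R_I-1>0$, with the maximum attained at $k$. Put $V:=\int_IH_k(n(t))\,dt\ge\Omega$ and $y:=\min(x,1)$. Then

$$\int_Ib(t)\,dt\ge y\big[(x-y)V+\Omega\big]\ge y(x-y+1)\Omega=x\Omega.$$

Thus $(R_I-1)_+\le\Omega^{-1}\int_Ib$, and the right side has expectation at most one. ■

**Proof of Theorem 4.1.** The left side of (4.1) equals $\mathbb E\Pi_{\mathfrak A}(\mu_N)-\Pi$. For $N=1$ the sample premium is zero, so let $N\ge2$.

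Fix $\sigma\in\mathfrak A$ and put $G(v):=g_\sigma(v/N)-v/N$. This function is concave and vanishes at $0$ and $N$. Its linear interpolant at the integers lies below $G$. The interpolant is a non-negative combination of the $H_k$, because $H_k$ is concave, vanishes at both ends and has its only kink at $k$. As $C(t)$ is an integer,

$$\int_IG(C(t))\,dt\le R_I\int_IG(n(t))\,dt. \tag{4.3}$$

Let $I_+:=\{t:n(t)\le N/2\}$ and $I_-:=\mathbb R\setminus I_+$. Add (4.3) over these two sets, use (2.2), and take the supremum over $\sigma$. This gives

$$\Pi_{\mathfrak A}(\mu_N)\le\big[1+(R_{I_+}-1)_++(R_{I_-}-1)_+\big]\Pi.$$

By Lemma 4.1, $\mathbb E\Pi_{\mathfrak A}(\mu_N)\le3\Pi$.

There is a second way to treat $I_-$. At $p>1/2$, the left derivative of $g_\sigma$ lies in $[0,g_\sigma(p)/p]\subset[0,2]$. By concavity, $G(C(t))\le G(n(t))+|C(t)-n(t)|/N$ for $t\in I_-$. Hence

$$\Pi_{\mathfrak A}(\mu_N)\le\big[1+(R_{I_+}-1)_+\big]\Pi+W_N,$$

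and $\mathbb E\Pi_{\mathfrak A}(\mu_N)\le2\Pi+\mathbb EW_N$. The two estimates prove (4.1).

Finally, with $p=\bar F_\mu(t)$ we have $\mathbb E|\bar F_{\mu_N}(t)-p|\le\min\{2p,\,2(1-p),\,N^{-1/2}\}$. For fixed $\mu$, dominated convergence gives $\mathbb EW_N\to0$, and (4.2) follows. ■

## 5 Lower bounds

In this section the observations are independent with common law $\mu$. Each example is also an instance of the optimization model, with a single feasible decision and $f(z,\xi)=\xi$.

### 5.1 Sharpness for balls of step-like spectra

Write $\mathbf 1$ for the constant spectrum.

**Theorem 5.1** *For each $N\ge8$ there are a finitely supported distribution $\mu$ and a ball $\mathfrak A=\mathbb B_M(\mathbf 1,r)$, both depending on $N$, with either of the following properties as $N\to\infty$.*

*(i) The loss is non-negative, $M=2$, and $\mathbb E\rho_{\mathfrak A}(\mu_N)/\rho_{\mathfrak A}(\mu)\to2$.*

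*(ii) The loss has mean zero, $M=3$, and $\mathbb E\Pi_{\mathfrak A}(\mu_N)/\Pi_{\mathfrak A}(\mu)\to3$.*

These ambiguity sets are compact in every $\mathcal L^q$ and the losses are bounded. So the qualitative hypotheses of [2, Theorem 5.1] do not lower either constant. Since $A\le\rho_{\mathfrak A}(\mu)$, part (i) also shows that $c=2$ is optimal in (1.1).

**Proof.** For $u\in(0,1)$, define

$$\kappa(u):=(1-u)\int_{1-u}^1\psi+u\int_0^{1-u}\psi,\qquad T_u(\nu):=\int_{1-u}^1F_\nu^\leftarrow-u\,\mathsf m(\nu).$$

If $ru\le\kappa(u)$, then $1+\frac r{\kappa(u)}(\mathbf 1_{[1-u,1)}-u)$ is a risk spectrum at distance $r$ from $\mathbf 1$. If moreover $1-u$ is a breakpoint, then

$$\Pi_{\mathfrak A}(\nu)\ge r\,T_u(\nu)/\kappa(u)\qquad\text{for every }\nu. \tag{5.1}$$

On the other hand, $|F_\mu^\leftarrow|\le\psi$ implies $\Pi_{\mathfrak A}(\mu)\le r$. Write $\bar X$ for the sample mean and put $\delta:=N^{-2}$.

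Part (i). Let $u:=N^{-1/3}$ and $h:=N^{4/3}$. Let $\mu$ give masses $\delta$, $u-\delta$ and $1-u$ to the values $h$, $1$ and $0$. Take $\psi:=\max(F_\mu^\leftarrow,1/N)$, $r:=1/2$, and breakpoints $1-u$ and $1-1/N$.

For $v\in\{u,1/N\}$ we have $\kappa(v)\ge(1-v)v\ge rv$, so (5.1) applies. Direct calculation gives

$$\kappa(u)\sim u,\qquad\kappa(1/N)\sim N^{-2/3},\qquad\rho_{\mathfrak A}(\mu)\le\mathsf m(\mu)+r=r+o(1).$$

We use two disjoint events.

- No observation equals $h$. This has probability tending to one. On this event $T_u(\mu_N)=\min(\bar X,u)-u\bar X$. Conditionally, $N\bar X$ is binomial with mean asymptotic to $Nu\to\infty$, so $\bar X/u\to1$ in mean. By (5.1), the event contributes at least $r-o(1)$ to $\mathbb E\Pi_{\mathfrak A}(\mu_N)$.
- Exactly one observation equals $h$. This has probability asymptotic to $1/N$. On this event $T_{1/N}(\mu_N)=(h-\bar X)/N\sim N^{1/3}$ uniformly. By (5.1), $\Pi_{\mathfrak A}(\mu_N)\ge(1-o(1))rN$, so the event also contributes at least $r-o(1)$.

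Hence $\mathbb E\rho_{\mathfrak A}(\mu_N)\ge2r-o(1)$. Together with (3.8), this proves (i).

Part (ii). Let $h:=N^{3/2}$. Let $\mu$ give mass $\delta$ to each of $\pm h$ and mass $\frac12-\delta$ to each of $\pm1$. Take $\psi:=|F_\mu^\leftarrow|$, $r:=1/N$, and breakpoints $1/N$, $1/2$ and $1-1/N$.

Since $\psi\ge1$, we have $\kappa(v)\ge2v(1-v)\ge rv$ at these three points, so (5.1) applies. Moreover

$$\kappa(1/2)\to1/2,\qquad\kappa(1/N)=\kappa(1-1/N)\sim N^{-1/2}.$$

We use three disjoint events.

- All observations are $\pm1$. This has probability tending to one. On this event $T_{1/2}(\mu_N)=(1-|\bar X|)/2$, and the conditional mean of $|\bar X|$ is at most $N^{-1/2}$.
- One observation is $h$ and the others are $\pm1$. This has probability asymptotic to $1/N$. On this event $T_{1/N}(\mu_N)=(h-\bar X)/N\sim N^{1/2}$ uniformly.
- One observation is $-h$ and the others are $\pm1$. This has the same probability. On this event $T_{1-1/N}(\mu_N)=(h+\bar X)/N\sim N^{1/2}$ uniformly.

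By (5.1), each event contributes at least $(1-o(1))r$ to $\mathbb E\Pi_{\mathfrak A}(\mu_N)$. Since $0<\Pi_{\mathfrak A}(\mu)\le r$, Theorem 4.1 shows that the ratio tends to 3. ■

The next example shows that the square root in (3.9) is also necessary.

**Example 5.1** Let $\mu$ be Bernoulli with mean $1/4$. Let $\mathfrak A$ consist of the two spectra with distortions $\min(2s,1)$ and $\min(4s,(1+2s)/3)$. Then $\rho_{\mathfrak A}(\mu)=1/2$ and $B_N\le4/N$. With $\Delta:=\bar X-1/4$,

$$\rho_{\mathfrak A}(\mu_N)=\tfrac12+\tfrac23\Delta+\tfrac43\Delta_+\qquad\text{whenever }\tfrac1{10}\le\bar X\le\tfrac12.$$

The excluded event has exponentially small probability. By the central limit theorem and uniform integrability, the bias is asymptotic to $(6\pi N)^{-1/2}$. The bound (3.9) is at most $(8/N)^{1/2}$.

### 5.2 A bias that does not vanish

We now keep the problem fixed and let the sample grow.

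**Theorem 5.2** *Let $\sigma^0\in\mathfrak S$ and $r>0$, and let $\Theta:[1,\infty)\to[0,\infty)$ be any measurable function. There is a distribution $\mu$ on $[1,\infty)$ with $\int\Theta\,d\mu<\infty$ for which the ball $\mathfrak A=\mathbb B(\sigma^0,r)$ with $\psi=F_\mu^\leftarrow$ has the following properties.*

*(i) $\rho_{\mathfrak A}(\mu)=M_{\sigma^0}(\mu)+r<\infty$.*

*(ii) $\limsup_N\mathbb P(\rho_{\mathfrak A}(\mu_N)>T)>0$ for every $T<\infty$.*

*(iii) $\limsup_N\mathbb E\rho_{\mathfrak A}(\mu_N)\ge\rho_{\mathfrak A}(\mu)+r$.*

For $\sigma^0=\mathbf 1$ the premium equals $r$, so (4.2) holds with equality. The weight $\psi=F_\mu^\leftarrow$ is the smallest one allowed by [2, Assumption 4.2]. By (ii), SAA does not converge in probability for this ball. No moment condition on the loss can therefore replace the hypotheses on $\mathfrak A$ in [2, Theorem 5.1].

**Proof.** Let $\mu$ be supported on $\{j!:j\ge1\}$, with $\mu([j!,\infty))=p_j$, where $p_1=1$ and $0<p_{j+1}\le p_j/(j+1)^2$. Choose the $p_j$ so small that $\sum_j\Theta(j!)p_j$ and $\sum_jj!\,g_{\sigma^0}(p_j)$ converge. Then $\int\Theta\,d\mu<\infty$, and $M_0:=M_{\sigma^0}(\mu)<\infty$ by (2.1).

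Part (i). Put
$$Q_\nu(u):=\int_{1-u}^1F_\nu^\leftarrow,\qquad\lambda_u:=\frac r{Q_\mu(u)+uM_0}.$$
Since $\mu$ is unbounded, $Q_\mu(u)/u\to\infty$ as $u\downarrow0$. Hence

$$u\lambda_u\to0,\qquad\lambda_uQ_\mu(u)\to r. \tag{5.2}$$

For small $u$, the function $(1-u\lambda_u)\sigma^0+\lambda_u\mathbf 1_{[1-u,1)}$ is a risk spectrum. Its distance from $\sigma^0$ is at most $\lambda_u(uM_0+Q_\mu(u))=r$. Thus

$$\rho_{\mathfrak A}(\nu)\ge(1-u\lambda_u)M_{\sigma^0}(\nu)+\lambda_uQ_\nu(u)\qquad\text{for every }\nu. \tag{5.3}$$

Taking $\nu=\mu$ and $u\downarrow0$ gives $\rho_{\mathfrak A}(\mu)\ge M_0+r$. The reverse inequality holds because $\psi=F_\mu^\leftarrow$.

Part (ii). Fix $\tau\in(0,1)$, take $N=N_j:=\lfloor\tau/p_j\rfloor$, and let $j\to\infty$. The event $E_j:=\{X_{[1]}\ge j!\}$ has probability tending to $1-e^{-\tau}$. By the choice of the $p_j$,

$$Q_\mu(1/N)\le\frac{(j-1)!}N+\sum_{i\ge j}i!\,p_i\le\frac{(j-1)!}N+\Big(1+\frac1j\Big)j!\,p_j.$$

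Hence $NQ_\mu(1/N)+M_0\le(\tau+o(1))\,j!$. On $E_j$ this gives

$$\lambda_{1/N}\,Q_{\mu_N}(1/N)=\frac{rX_{[1]}}{NQ_\mu(1/N)+M_0}\ge\frac r\tau-o(1). \tag{5.4}$$

Choose $\tau$ with $r/\tau>T$ and apply (5.3) with $u=1/N$.

Part (iii). Apply (5.3) to $\nu=\mu_N$, with the level $1/N$ on $E_j$ and a fixed small level $u$ on its complement. For large $j$, (5.2) gives $\lambda_{1/N}/N\le u\lambda_u$. Moreover $\mathbb E|Q_{\mu_N}(u)-Q_\mu(u)|\le\mathbb EW_N\to0$. By (2.1), the law of large numbers and Fatou's lemma, $\liminf_N\mathbb EM_{\sigma^0}(\mu_N)\ge M_0$. With (5.4), these facts yield

$$\liminf_{j\to\infty}\mathbb E\rho_{\mathfrak A}(\mu_{N_j})\ge(1-u\lambda_u)M_0+r\,\frac{1-e^{-\tau}}\tau+e^{-\tau}\lambda_uQ_\mu(u).$$

The left side is at most $\limsup_N\mathbb E\rho_{\mathfrak A}(\mu_N)$. Letting $u\downarrow0$ and then $\tau\downarrow0$, the right side tends to $M_0+2r$. ■

**Remark 5.1** The constants 2 and 3 are suprema over all sample sizes. We have not determined the worst ratio for a given $N$, nor the best constant in front of the square root in (3.9).
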